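\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\gap}{\mathcal{E}}
\newcommand{\Rem}{\mathcal{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\title{Local Computation Makes a Low-Dimensional Adversary\\ Nearly Free in Federated Minimax Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study federated minimax problems with a model $x\in\R^p$, an adversary $y\in\R^q$, and a smooth strongly-convex-strongly-concave objective of condition number $\kappa$. Under arbitrary heterogeneity, general-purpose methods need order $\kappa$ communication rounds, with or without local updates, whereas minimization needs only $\sqrt\kappa$. We show that local computation closes this gap when the adversary is low-dimensional. Our algorithm, FedSAN, converges linearly to the exact solution in $\widetilde{\mathcal O}((\sqrt\kappa+\kappa^{1/4}q^{3/4})\log(1/\epsilon))$ rounds, for any nonlinear coupling and with no similarity assumption. For $q\le\kappa^{1/3}$ this is the round complexity of federated minimization, up to logarithmic factors. With shared randomness, each message holds $p+\widetilde{\mathcal O}(q^4)$ numbers. The method replaces the adversary by a Gaussian distribution, over which the agents integrate locally, and tracks its mean and covariance by Newton steps along an accelerated trajectory of the model. For every $q=\kappa^a$ with $0<a<1$, it uses polynomially fewer rounds in the worst case than any deterministic method that evaluates one global gradient per round.
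\end{abstract}

\section{Introduction}

Federated learning rests on the hope that cheap local computation can replace expensive communication. Sun and Wei \cite{SW} examined this hope for minimax problems. They showed that Local SGDA \cite{DM} with a constant stepsize converges to the wrong point, and they removed the bias by gradient tracking. Their method, FedGDA-GT, converges linearly however much the agents differ. Its guarantee, however, is $\mathcal O(\kappa^2\log(1/\epsilon))$ rounds for any number of local steps. Their analysis gives a gain from local steps only when all agents have the same objective.

This leaves a basic question: \emph{under arbitrary heterogeneity, can local computation do better than every method that simply aggregates gradients?} The known lower bounds suggest that it cannot. Extragradient needs $\mathcal O(\kappa\log(1/\epsilon))$ rounds and no local work, and span-based local methods cannot improve on this \cite{BSG,BSRG}.

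Those lower bounds use an adversary whose dimension $q$ is at least of order $\kappa$. In many applications $q$ is far smaller than the dimension of the model, because $y$ is a vector of group weights or of multipliers. The generalization bound in \cite{SW} is suited to exactly this asymmetry: it charges $x$ through a Rademacher complexity and $y$ through a covering number. We ask how the dimension of the adversary enters the communication cost.

In this regime the answer to the question above is yes. Without local computation, the costs of $q$ and $\kappa$ multiply for every deterministic method. With it they add: our round bound is at most $\widetilde{\mathcal O}(\sqrt\kappa+q^{3/2})$.

\subsection{Related work}

\paragraph{Federated minimax learning}
ProxSkip-type methods \cite{ZCSL} reduce the worst-case bound of \cite{SW} to $\mathcal O(\kappa\log(1/\epsilon))$, which matches extragradient. Better rates are known when the local Hessians are similar \cite{BSRG,Kov}. For minimization, accelerated gradient descent takes $\mathcal O(\sqrt\kappa\log(1/\epsilon))$ rounds. Arjevani and Shamir \cite{AS} proved that this is optimal under a span assumption, even with unlimited local computation.

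\paragraph{Low-dimensional dual variables}
A cutting-plane method in $y$ with an accelerated inner solver in $x$ uses $\widetilde{\mathcal O}(q\sqrt\kappa)$ gradients; see \cite{Gladin,Xu} for schemes of this type. Fomin and Gasnikov \cite{FG} showed that the inner solves need not be accurate. When the coupling is affine in $y$, one Jacobian describes the first-order model for all $y$ at once. Lezane, Langer and Koolen \cite{LLK} combine Newton steps in $y$ with acceleration in $x$ in that case. Our objective is a general concave function of $y$, with no finite description and no regularity of its Hessian.

\paragraph{Gaussian smoothing}
Gaussian convolution is a standard tool for reducing the depth of convex minimization \cite{DBW,Bubeck}. The local stability of the smoothed Hessian was exploited by Jambulapati, Sidford and Tian \cite{JST}. We need a multiplicative form of this stability that also covers changes of the covariance. Our objective for the adversary is that of Gaussian variational inference, whose concavity is known \cite{CB}. We also borrow acceleration of a Moreau envelope \cite{Guler}, path following \cite{NN} and the sketching of Newton systems \cite{PW}.

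\subsection{Contributions}
(1) The main result is a linearly convergent algorithm with $\widetilde{\mathcal O}(\sqrt\kappa+\kappa^{1/4}q^{3/4})$ rounds per constant factor of accuracy, independently of $p$, the number of agents and their heterogeneity [see Section \ref{sec_alg}]. (2) By comparing it with a lower bound for gradient aggregation [see Section \ref{sec_lb}], we prove a polynomial benefit of local computation under arbitrary heterogeneity [see Section \ref{sec_cons}]. (3) The smoothness in $y$ and the strength of the coupling enter only through logarithms, so the result extends to constrained adversaries [see Section \ref{sec_cons}].

\textbf{Notations.} $\Vert\cdot\Vert$ is the Euclidean norm for vectors and the Frobenius norm for matrices. We write $z=(x,y)$ and $\Vert v\Vert_M^2=v^TMv$. The letters $c,C$ denote positive absolute constants, and $\lesssim$, $\asymp$ hide such constants. $\widetilde{\mathcal O}$ hides logarithmic factors.

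\section{Problem Setup}

A server and $m$ agents wish to solve
\begin{equation}\label{eq_problem}
\min_{x\in\R^p}\max_{y\in\R^q}\Big\{f(x,y):=\frac1m\sum_{i=1}^m f_i(x,y)\Big\},
\end{equation}
where $f_i$ is known only to agent $i$ and has a Lipschitz gradient. In one round, the server broadcasts a message and every agent replies. As in \cite{AS}, local computation is not charged. The computation we need is the evaluation of $q$-dimensional Gaussian integrals of $f_i(x,\cdot)$ and $\nabla_xf_i(x,\cdot)$.

We seek the saddle point $z^*$, characterized by $\nabla f(z^*)=0$. This is also the situation analyzed in \cite{SW}. Without loss of generality the initial point is $z^0=0\neq z^*$.

\section{FedSAN: An accelerated algorithm for federated minimax learning}

The following assumptions concern only the average $f$.

\begin{assumption}\label{as_sc}
$f$ is $\mu$-strongly convex in $x$ and $\mu$-strongly concave in $y$.
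\end{assumption}

\begin{assumption}\label{as_smooth}
$\nabla f$ is $\bar L$-Lipschitz. For every $y$, $\nabla_xf(\cdot,y)$ is $L$-Lipschitz, where $L\le\bar L$.
\end{assumption}

Put $\kappa=L/\mu$, $\bar\kappa=\bar L/\mu$ and $\ell=4+\log(q\bar\kappa)$. The assumptions of \cite{SW} imply ours with $L=\bar L$.

\subsection{Analysis of methods without local computation}\label{sec_lb}

To credit a speedup to local computation, we need a limit on what is possible without it. The next proposition supplies this baseline.

\begin{proposition}\label{prop_lb}
Let $\kappa$ be sufficiently large, $1\le q\le\kappa$ and $p\ge2\kappa+2$. Consider a deterministic method that evaluates $(f,\nabla f)$ at no more than $\sqrt{q\kappa}\,e^{-C\sqrt{\log\kappa}}$ points and outputs $\hat z$. Then some $f$ satisfying Assumptions \ref{as_sc} and \ref{as_smooth} with $\bar L/\mu\le\kappa$ has
$\Vert\hat z-z^*\Vert^2\ge\Vert z^*\Vert^2/16>0$.
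\end{proposition}

The proof is in Appendix \ref{apx_lb}. A method that collects gradients at one broadcast point per round evaluates $f$ once per round. If it is deterministic, it therefore needs $\sqrt{q\kappa}\,\kappa^{-o(1)}$ rounds, whatever the server computes.

\subsection{FedSAN and convergence guarantees}\label{sec_alg}

The name stands for Federated Smoothed-Adversary Newton method. We let the adversary play a nondegenerate Gaussian $N=\mathcal N(\bar y,\Sigma)$ and reward its entropy. For parameters $\vartheta=(w,\tau,\rho)$ with $w\in\R^p$, $\tau>0$ and $\rho\ge0$, define
\begin{align*}
F(x,N)&=\E_{y\sim N}\Big[f(x,y)-\frac\rho2\Vert y\Vert^2\Big]+\frac\tau2\log\det\Sigma,\\
D(\vartheta,N)&=\min_x\Big\{F(x,N)+\frac L2\Vert x-w\Vert^2\Big\},\qquad
\phi(\vartheta)=\max_N D(\vartheta,N).
\end{align*}
The parameter $\rho$ is used only for initialization. At $\rho=0$, $\phi$ approximates the Moreau envelope of $\max_yf(\cdot,y)$ up to an additive constant, and it has condition number at most $2\kappa$. Acceleration therefore needs $\mathcal O(\sqrt\kappa)$ gradients of $\phi$. The difficulty is that each gradient requires the maximizing Gaussian, which we must track cheaply as $w$ moves.

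We describe Gaussians in coordinates centered at the current one. Write $N$ as the law of $\bar y+A\xi$ with $\xi\sim\mathcal N(0,I)$. For $u=(a,S)$ with $a\in\R^q$, $S$ symmetric and $I+S\succ0$, let
$$N_u=\text{the law of }\ \bar y+A(\xi+a+S\xi),\qquad \Vert u\Vert^2=\Vert a\Vert^2+\Vert S\Vert^2 .$$
Every nondegenerate Gaussian is some $N_u$, and $F(x,N_u)$ is concave in $u$. At $u=0$, put
\begin{equation}\label{eq_gHB}
g=\nabla_uF,\qquad H=-\nabla_u^2F,\qquad Bu'=\nabla_x\ip{\nabla_uF}{u'} .
\end{equation}
Write the $S$-block of $g$ as $\tau I-\bar M$. We call $(x,N)$ \emph{balanced} if $\frac\tau2I\preceq\bar M\preceq2\tau I$.

Derivatives in $u$ can be placed on the Gaussian density. Hence, apart from terms known to the server, $\nabla_xF$, $g$, $H$ and $B$ are averages of Gaussian integrals that the agents compute locally. The agents keep no state, and the server uses only the averages.

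The parameters are
\begin{gather*}
T=\lceil44\sqrt\kappa\rceil,\qquad \beta=\kappa^{-1/2},\qquad n_0=\lceil\kappa^{-1/4}q^{3/4}\rceil,\qquad n_1=\lceil\kappa^{1/4}q^{3/4}\rceil,\\
\Gamma=2\tau q\ell,\qquad t=\frac{c_0\tau}{\sqrt q\,\ell^3},\qquad \delta=\frac t{T^2}.
\end{gather*}
The last three depend on the current $\tau$. The absolute constants $c_0,c_1,c_2,c_3$ are chosen sufficiently small, in this order.

\begin{algorithm}[ht]
\caption{\textsc{Solve}$(\vartheta,N)$}\label{alg_solve}
\begin{algorithmic}[1]
\For{$k=1,2,\dots$}
\State From $x=w$, repeat $x\gets\frac12(x+w-\nabla_xF(x,N)/L)$, one round each time,
\Statex \qquad\quad until $w':=x+\nabla_xF(x,N)/L$ satisfies $L\Vert w'-w\Vert^2\le c_3\delta/k^4$
\State Collect $g,H,B$ at $(x,N)$ in one round
\If{$\bar M$ has a unit eigenvector $e$ with eigenvalue $\lambda\notin[\tau/2,2\tau]$}
\State $u=\big(0,\ \mathrm{sign}(\tau-\lambda)\,(c_1/\ell)\,ee^T\big)$
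\Else
\State $Q=H+B^TB/L$, \quad $\nu=(g^TQ^{-1}g)^{1/2}$
\State \textbf{if} $\nu^2\le c_2\delta$ \textbf{then return} $N$ and $\hat G=L(w-x)$
\State $u=c_1\min\{1,\sqrt t/\nu\}\,Q^{-1}g$
\EndIf
\State $N\gets N_u$
\EndFor
\end{algorithmic}
\end{algorithm}

To \emph{move in $n$ stages} from $\vartheta$ to $\vartheta'$ means to call \textsc{Solve} at $\vartheta+\frac kn(\vartheta'-\vartheta)$ for $k=1,\dots,n$, each time starting from the Gaussian last returned.

\begin{algorithm}[ht]
\caption{FedSAN}\label{alg_main}
\begin{algorithmic}[1]
\State $w=0$, \ $\tau=\Vert\nabla f(0)\Vert^2/\mu$, \ $\rho=2^{\lceil\log_2(q\bar\kappa)\rceil}\mu$; call \textsc{Solve} from $N=\mathcal N(0,\frac{\tau}{\bar L+\rho}I)$
\State Move $\rho$ through $\rho/2,\rho/4,\dots,\mu,0$, in $n_1$ stages each time
\For{phase $=1,\dots,J$}
\State $x_0=v_0=w$
\For{$j=0,\dots,T-1$}
\State Move $w$ to $w_j=(1-\beta)x_j+\beta v_j$ in $n_0$ stages; let $\hat G_j$ be the vector last returned
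\State $x_{j+1}=w_j-\hat G_j/(2L)$, \quad $v_{j+1}=v_j-\hat G_j/(2L\beta)$
\EndFor
\State Move $(w,\tau)$ to $(\frac1T\sum_{j<T}x_j,\ \tau/2)$ in $n_1$ stages
\EndFor
\Ensure $\hat z=(w,\bar y)$, where $\bar y$ is the mean of $N$
\end{algorithmic}
\end{algorithm}

The matrix $B$ has $p$ rows, but it is used only through $B^TB$. In the \emph{sketched} version, the agents use shared randomness to draw a fresh short Gaussian matrix $\Pi$, and they send their shares of $\Pi B$ in place of $B$.

\begin{theorem}\label{thm_main}
Let Assumptions \ref{as_sc} and \ref{as_smooth} hold, and let $\epsilon,\zeta\in(0,1)$. With $J=\mathcal O(\ell+\log(1/\epsilon))$ phases, Algorithm \ref{alg_main} returns $\hat z$ with $\Vert\hat z-z^*\Vert^2\le\epsilon\Vert z^0-z^*\Vert^2$ within
$$R=\mathcal O\Big(\big(\sqrt\kappa+\kappa^{1/4}q^{3/4}\big)\,\ell^6\log(2/\epsilon)\Big)$$
rounds. It is deterministic, and each message holds $\mathcal O(q^2p+q^4)$ numbers. The sketched version has the same guarantee with probability at least $1-\zeta$, and each of its messages holds $p+\mathcal O(q^4+q^2\log(R/\zeta))$ numbers.
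\end{theorem}

The proof, in Appendix \ref{apx_conv}, rests on two estimates. First, at a balanced point, the deviation of $D$ from its tangent is within constant factors of the quadratic form $Q$ on the ellipsoid $u^TQu\le t$. So \textsc{Solve} repairs a suboptimality $\gap$ in $\widetilde{\mathcal O}(1+\gap/t)$ rounds. Second, the suboptimalities created by all $T$ accelerated steps of a phase sum to only $\mathcal O(\Gamma)$, and subdividing each step into $n_0$ stages divides this sum by $n_0$. Since $\Gamma/t=\widetilde{\mathcal O}(q^{3/2})$, a phase costs $\widetilde{\mathcal O}(Tn_0+q^{3/2}/n_0)$ rounds.

\section{Consequences for communication efficiency}\label{sec_cons}

For $q\le\kappa^{1/3}$, Theorem \ref{thm_main} gives $\widetilde{\mathcal O}(\sqrt\kappa\log(1/\epsilon))$ rounds. Up to logarithmic factors, this equals the lower bound of \cite{AS} for span-based methods on problems with no adversary at all. If $p\ge q^4$, the sketched messages also have the size of one gradient, up to a logarithmic factor.

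Giving every agent the function from Proposition \ref{prop_lb} yields the following separation.

\begin{corollary}\label{cor_sep}
Fix $m\ge2$ and $a\in(0,1)$. Let $L=\bar L$, $q=\lceil\kappa^a\rceil$, $p\ge2\kappa+2$ and $\epsilon=1/20$. Every deterministic protocol whose agents make $\kappa^{o(1)}$ first-order evaluations per round needs $\kappa^{(1+a)/2-o(1)}$ rounds in the worst case, even with unlimited messages. Deterministic FedSAN needs at most $\kappa^{\max\{1/2,\,(1+3a)/4\}+o(1)}$ rounds on every instance.
\end{corollary}

The exponents differ by $\min\{a/2,(1-a)/4\}>0$. At $q=\kappa^{1/3}$, the comparison is as follows, with factors $\kappa^{o(1)}$ omitted.
\begin{center}
\begin{tabular}{lc}
\hline
Method & Rounds\\ \hline
FedGDA-GT, as analyzed in \cite{SW} & $\kappa^2$\\
Extragradient; ProxSkip-type methods \cite{ZCSL} & $\kappa$\\
Cutting planes with accelerated inner solves & $\kappa^{5/6}$\\
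Any deterministic method with one gradient per round & at least $\kappa^{2/3}$\\
FedSAN & $\kappa^{1/2}$\\ \hline
\end{tabular}
\end{center}

Because $\bar L$ enters only through $\ell$, constraints on the adversary can be imposed by a steep penalty.

\begin{corollary}\label{cor_con}
Restrict $y$ in \eqref{eq_problem} to a nonempty closed convex set $\mathcal Y$ known to the server. Let $z^*$ be the constrained saddle point, and let a positive bound $G\ge\Vert\nabla_yf(z^*)\Vert$ be known. Then a feasible $\hat z$ with $\Vert\hat z-z^*\Vert^2\le\epsilon$ can be found in a number of rounds equal to $\sqrt\kappa+\kappa^{1/4}q^{3/4}$ times a polylogarithm of $q$, $\bar\kappa$, $G^2/(\mu^2\epsilon)$ and $\Vert z^*\Vert^2/\epsilon$.
\end{corollary}

\section{Conclusion}

Local computation provably reduces the number of rounds in federated minimax learning, with no assumption on heterogeneity. An adversary of dimension up to $\kappa^{1/3}$ costs only logarithmic factors over minimization. The result concerns communication: we assume exact local Gaussian integrals, and we have not bounded their sampling cost or run experiments. We do not claim that the term $\kappa^{1/4}q^{3/4}$ is optimal. Active constraints on $x$, and a version of Proposition \ref{prop_lb} for randomized methods, are also not covered.

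\appendix

\section{Proof of Proposition \ref{prop_lb}}\label{apx_lb}

We build a resisting oracle in the sense of \cite{NY}. For integers $T\ge\max\{q,2\}$ and $p\ge2T+2$, we defeat $T$ evaluations with a function of condition number at most $(T^2/q)e^{C\sqrt{\log T}}$. The proposition follows by applying this with $q'=\min\{q,\lfloor\kappa/K\rfloor\}$ and $T=\lfloor\sqrt{q'\kappa/K}\rfloor$, where $K=e^{C\sqrt{\log\kappa}}$, and then enlarging $C$. Unused coordinates of $y$ appear only in the term $-\frac\mu2\Vert y\Vert^2$.

\paragraph{The functions}
Let $\mathcal A$ be the probability simplex in $\R^q$ and $\bar\alpha$ its center. A \emph{piece} is a pair $(a,o)\in\R^p\times\R^q$ of a slope and an offset. For a finite set $\mathcal P$ of pieces, let
\begin{equation}\label{eq_h}
h(x,y)=\min\Big\{\lambda+\ip{\alpha-\bar\alpha}{y}+\tfrac12\Vert\alpha\Vert^2+\tfrac12\Vert v-x\Vert^2\Big\},
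\end{equation}
where the minimum is over $v\in\R^p$, $\alpha\in\mathcal A$ and $\lambda\ge\ip av+\ip o\alpha$ for all $(a,o)\in\mathcal P$. Then $h$ is convex-concave and $\nabla h=(x-v,\alpha-\bar\alpha)$ at the unique minimizer. Moreover, $x-v$ is a convex combination of slopes. The pair $(v,\alpha)$ is the proximal point of a convex function at $(x,-y)$, so firm nonexpansiveness shows that $\nabla h$ is $1$-Lipschitz.

We take $f=h+\frac\mu2\Vert x\Vert^2-\frac\mu2\Vert y\Vert^2$, with
\begin{gather*}
d=\lceil\sqrt{\log_2T}\rceil,\quad s=2^d,\quad n=sd+3,\quad \Lambda=4n,\quad \Lambda_0=\Lambda(65+\log_2q),\\
E=2^{d+4}T\Lambda_0/q,\qquad\gamma^2=4^{-d}/T,\qquad\mu=\gamma^2/(8E).
\end{gather*}
Then $s^d\ge T$, and $(1+\mu)/\mu$ has the required size.

The oracle starts with the single piece $(0,-E\mathbf 1)$, called the floor, and a vector $b=0\in\R^q$ whose coordinates only decrease. Every later piece is \emph{live} or \emph{dead}. Between queries we maintain two invariants.
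\begin{itemize}
\item[(I)] The minimizer $(v,\alpha,\lambda)$ of every answered query satisfies all current constraints, and $\ip b\alpha\le\lambda$. In particular, earlier answers remain correct.
\item[(II)] Live pieces have at most $sd$ distinct offsets. For every dead piece $(a,o)$ there is a piece $(a/2,o')$ with $2o'\ge o+b$.
\end{itemize}
If $\lambda\le\ip b\alpha$, the constraint of $(a/2,o')$ implies that of $(a,o)$. By induction on the length of the slope,
\begin{equation}\label{eq_dead}
\text{the live constraints and }\lambda\le\ip b\alpha\text{ imply all dead constraints.}
\end{equation}

\paragraph{Answering the $j$th query $(x,y)$}
Choose a unit vector $e_j$ orthogonal to $e_1,\dots,e_{j-1}$ and to the $x$-parts of the first $j$ queries. Solve \eqref{eq_h} with the additional trial piece $(e_j,b)$. Its minimizer has
$$\pi:=-\ip{e_j}v=(\ip b\alpha-\lambda)_+\in[0,1],$$
since for $\pi>1$ it would pay to raise $\lambda$. Apply the first case that fits.
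\begin{enumerate}
\item If $\pi\le1/q$, keep the trial piece as a live piece, answer, and lower every coordinate of $b$ by $1/q$.
\item If some $k$ has $b_k\ge-2E-\Lambda$ and $\alpha_k\ge\pi/(64\Lambda)$, keep the trial piece as a live piece, answer, and lower $b_k$ by $64\Lambda$.
\item Otherwise discard the trial piece, lower the coordinate $b_k$ chosen below by $\Lambda$, and try again.
\end{enumerate}
Cases 1 and 2 give $\ip b\alpha\le\lambda$ for the new answer. Earlier answers have $v\perp e_j$ and so satisfy the new constraint. Thus (I) is preserved.

In case 3, consider the points of $\mathcal A$ that have the same inner products as $\alpha$ with the live offsets, with $b$ and with $y+\alpha$. A vertex $\alpha'$ of this polytope has at most $n$ nonzero coordinates. We have $b\le0$ and $\ip b{\alpha'}>\lambda\ge-E$. So $\alpha'$ puts at least half its mass on coordinates with $b_k\ge-2E$. Choose such a $k$ with $\alpha'_k\ge1/(2n)$.

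Let $\alpha''=\alpha+\frac\pi2(\alpha'-\alpha)$, so that $\Lambda\alpha''_k\ge\pi$. By \eqref{eq_dead} for the old $b$, the point $(v+\pi e_j,\alpha'',\lambda)$ is feasible for the next trial program. The optimal value therefore falls by at least
$$\frac{\pi^2}2-\frac{\pi^2}8\Vert\alpha'-\alpha\Vert^2\ge\frac{\pi^2}4 .$$
Suppose the next minimizer, marked by $+$, is again in case 3. Then $\Lambda\alpha_k^+<\pi^+/64$. Lowering its $e_j$-coordinate by $\Lambda\alpha_k^+$ makes it feasible for the old program, at a cost of at most $(\pi^+)^2/16$. Hence $\pi^+\ge2\pi$. It follows that case 3 occurs at most $1+\log_2q$ times per query, and each query adds at most $\Lambda_0$ to $\Vert b\Vert_1$.

\paragraph{Merging}
After query $j$, do the following for each $r=1,\dots,d$ with $s^r\mid j$, in increasing order. Let $b^-$ be the value of $b$ just before the last $s^r$ queries. For each of these queries $i$, add the live piece $(2^{-r}e_i,b)$ and declare its predecessor $(2^{1-r}e_i,o)$ dead. Then replace $b$ by $2b-b^-$.

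Before the replacement, $b\le o\le b^-$. The first inequality shows that the new constraint follows from the average of the old one and $\ip b\alpha\le\lambda$, which preserves (I). The second gives the inequality in (II). Fewer than $s$ blocks are live at each level, and each block has one offset, which gives the count in (II).

Every decrease made in cases 1--3 is doubled at most $d$ times by merging. These direct decreases total at most $2E+65\Lambda+T/q\le3E$ in each coordinate. At the end, therefore,
$$\Vert b\Vert_1\le qE/16,\qquad\Vert b\Vert_\infty\le3\cdot2^dE,\qquad \tfrac\mu2\Vert b\Vert^2\le E/16,$$
where the last bound uses $q\le T$.

\paragraph{The output}
Choose a unit vector $e$ orthogonal to $\hat x$, all $e_j$ and the $x$-parts of all queries. Add the piece $(\gamma e,b)$. By (I), no answer changes. By the minimax theorem,
$$\Phi(x):=\max_yf(x,y)=\tfrac\mu2\Vert x\Vert^2+\min\Big\{\lambda+\tfrac12\Vert\alpha\Vert^2+\tfrac1{2\mu}\Vert\alpha-\bar\alpha\Vert^2+\tfrac12\Vert v-x\Vert^2\Big\}.$$
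The last piece gives
$$\Phi(x)\ge\gamma\ip ex-\gamma^2/2-\Vert b\Vert_1/q-\tfrac\mu2\Vert b\Vert^2\ge\gamma\ip ex-E/4 .$$
The feasible choice $x=v=-E(2^d\sum_je_j+e/\gamma)$, $\alpha=\bar\alpha$, $\lambda=-E$ gives $\min\Phi\le E/8-E+1/2\le-3E/4$. Hence $\Vert\hat x-x^*\Vert\ge|\ip e{x^*}|\ge E/(2\gamma)$.

At $z^*$ we have $\alpha-\bar\alpha=\mu y^*$, so the floor gives $f(z^*)\ge-E+\frac\mu2\Vert z^*\Vert^2$. Thus $\Vert z^*\Vert^2\le E/(2\mu)=4E^2/\gamma^2$, and the proposition follows. \qed

\section{Convergence analysis of FedSAN}\label{apx_conv}

\subsection{Technical Lemmas}

We repeatedly use an elementary fact. If $\psi\ge0$ has a $\Lambda$-Lipschitz gradient, then one gradient step shows that
\begin{equation}\label{eq_self}
\Vert\nabla\psi\Vert^2\le2\Lambda\psi,\quad\text{and hence }\sqrt\psi\text{ is }\sqrt{\Lambda/2}\text{-Lipschitz.}
\end{equation}
Let $\gap(\vartheta,N)=\phi(\vartheta)-D(\vartheta,N)\ge0$. When $\tau$ and $\rho$ are fixed, we write $w$ in place of $\vartheta$. The unsmoothed counterparts of $D$ and $\phi$ are
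$$D^\circ(w,y)=\min_x\Big\{f(x,y)-\frac\rho2\Vert y\Vert^2+\frac L2\Vert x-w\Vert^2\Big\},\qquad\phi^\circ(w)=\max_yD^\circ(w,y).$$
The function $D^\circ(w,\cdot)$ is $(\mu+\rho)$-strongly concave. Denote its maximizer by $y^\circ(w)$.

\begin{lemma}\label{lem_phi}
(a) $D$ is convex in $\vartheta$. As functions of $w$, $\phi$ and $\phi^\circ$ are $L$-smooth and $\frac\mu2$-strongly convex, and $\gap$ is $L$-smooth.

(b) Let $\Omega=\frac{\tau q}2\log\frac{\bar L+\rho}{\mu+\rho}\le\Gamma/4$. As $w$ varies, $\phi-\phi^\circ$ stays in an interval of length $\Omega$. Every $N$ satisfies
$$\tfrac{\mu+\rho}2\Vert\bar y-y^\circ(w)\Vert^2\le\gap(\vartheta,N)+\Omega .$$
If $\Sigma=\frac\tau{\bar L+\rho}I$, then $\gap(\vartheta,N)\le\phi^\circ(w)-D^\circ(w,\bar y)+\Omega$.
\end{lemma}

\begin{proof}
(a) $D$ is a Moreau envelope in $w$ plus a linear function of $(\tau,\rho)$. The function $F(x,N_u)$ is strongly convex in $x$, and it is concave in $u$ with compact superlevel sets. We may therefore exchange $\min_x$ and $\max_N$. So $\phi$, like $\phi^\circ$, is the Moreau envelope of a $\mu$-strongly convex function. Finally, a difference of two convex $L$-smooth functions is $L$-smooth.

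(b) The expectation in $F$ falls short of the value of the integrand at $\bar y$ by an amount between $\frac{\mu+\rho}2\tr\Sigma$ and $\frac{\bar L+\rho}2\tr\Sigma$. The maximum of $\frac\tau2\log\det\Sigma-\frac b2\tr\Sigma$ is $\chi(b)=\frac{\tau q}2(\log\frac\tau b-1)$, attained at $\Sigma=\frac\tau bI$. Hence $D\le D^\circ(w,\bar y)+\chi(\mu+\rho)$ always, and $D\ge D^\circ(w,\bar y)+\chi(\bar L+\rho)$ when $\Sigma=\frac\tau{\bar L+\rho}I$. All three claims follow, because $\chi(\mu+\rho)-\chi(\bar L+\rho)=\Omega$.
\end{proof}

Let $r=c/\ell$ for a small absolute constant $c$. Given $u=(a,S)$ and $s\in[0,1]$, let $p_s$ be the density of $\xi+s(a+S\xi)$, and let $\E_s$ denote expectation under $p_s$.

\begin{lemma}\label{lem_gauss}
If $\Vert u\Vert\le r$, then $\int|\partial_sp_s|\lesssim\Vert u\Vert$ and $\int|\partial_s^2p_s|\lesssim\Vert u\Vert^2$. Moreover, $\Vert p_s/p_0\Vert_{L^{2\ell}(p_0)}\le2$ and $\Vert p_0/p_s\Vert_{L^{2\ell}(p_s)}\le2$.
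\end{lemma}

\begin{proof}
In an eigenbasis of $S$, the density $p_s$ is a product of the laws $\mathcal N(sa_i,\sigma_i^2)$ with $\sigma_i=1+sS_{ii}$. Under $p_s$, the function $\partial_s\log p_s$ is a sum of independent centered terms with variances $\lesssim a_i^2+S_{ii}^2$. The function $\partial_s^2\log p_s$ is a sum of terms with absolute means $\lesssim a_i^2+S_{ii}^2$. This gives the first two bounds. For $k=2\ell$, direct integration gives
$$\E_0(p_s/p_0)^k=\prod_i\frac{\sigma_i^{1-k}}{\sqrt{k-(k-1)\sigma_i^2}}\exp\Big(\frac{k(k-1)s^2a_i^2}{2(k-(k-1)\sigma_i^2)}\Big)\le e^{Ck^2\Vert u\Vert^2},$$
since the terms linear in $S_{ii}$ cancel in the logarithm. The last bound follows by exchanging the two Gaussians, which at most doubles $\Vert u\Vert$.
\end{proof}

We also need two standard moment inequalities. Gaussian hypercontractivity \cite{Janson} states that $\Vert W\Vert_{L^k}\le(k-1)\Vert W\Vert_{L^2}$ for $k\ge2$ and every polynomial $W$ of degree at most two. H\"older's inequality gives, for $Z\ge0$,
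\begin{equation}\label{eq_holder}
\E[Z|W|]\le(\E Z)^{1-2/\ell}\,\Vert Z\Vert_{L^2}^{2/\ell}\,\Vert W\Vert_{L^\ell}.
\end{equation}
In particular, $\E[Z|W|]\lesssim b\Vert W\Vert_{L^\ell}$ whenever $\E Z\le b$ and $\Vert Z\Vert_{L^2}\le e^{C\ell}b$.

Define the remainder
$$\Rem(x,u)=F(x,N)+\ip gu-F(x,N_u)\ge0,$$
where $g$ is evaluated at $(x,N)$.

\begin{lemma}\label{lem_curv}
(a) If $(x,N)$ is balanced, then $u^THu\gtrsim\tau\Vert u\Vert^2/(\sqrt q\,\ell)$ for all $u$.

(b) If $(x,N)$ is balanced and $\Vert u\Vert\le r$, then $\Rem(x,u)\asymp u^THu$.

(c) For any $(x,N)$, let $e$ be a unit vector, $\lambda=e^T\bar Me$ and $u=(0,\sigma ee^T)$ with $|\sigma|\le r$. Then $\Rem(x,u)+\Vert Bu\Vert^2/L\lesssim\ell\sigma^2(\lambda+\tau)$.
\end{lemma}

\begin{proof}
Let $\psi(\xi)$ be the value of $\frac\rho2\Vert y\Vert^2-f(x,y)$ at $y=\bar y+A\xi$. Its Hessian $M(\xi)$ exists almost everywhere, and
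\begin{equation}\label{eq_M}
(\mu+\rho)A^TA\preceq M(\xi)\preceq(\bar L+\rho)A^TA .
\end{equation}
The identities below are immediate for smooth $\psi$ and extend to our $\psi$ by mollification. Gaussian integration by parts gives $\bar M=\E_0M$, so $M\preceq\bar\kappa\bar M$ almost everywhere.

Put $V(\xi)=a+S\xi$ and $V_s=(I+sS)^{-1}V$. Since $V(\xi+sV(\xi))=(I+sS)V(\xi)$, we have
\begin{equation}\label{eq_second}
h(s):=-\partial_s^2F(x,N_{su})=\E_s\Vert V_s\Vert_M^2+\tau\Vert(I+sS)^{-1}S\Vert^2 .
\end{equation}
Here $h(0)=u^THu$ and $\Rem(x,u)=\int_0^1(1-s)h(s)\,ds$.

(a) Integrating by parts twice gives
$$\E_0\Vert S\xi\Vert_M^2-\tr(S\bar MS)=\sum_{i,j,k,l}S_{ik}S_{jl}\,\E_0\partial_{ijkl}\psi=\E_0\big[\tr(SM)\,(\xi^TS\xi-\tr S)\big].$$
Let $Z=\tr(|S|M)\ge|\tr(SM)|$, where $|S|=(S^2)^{1/2}$. Then $\E_0Z\le2\tau\sqrt q\,\Vert S\Vert$ and $Z\le\bar\kappa\,\E_0Z$. Also $\Vert\xi^TS\xi-\tr S\Vert_{L^\ell}\lesssim\ell\Vert S\Vert$. So \eqref{eq_holder} yields $\E_0\Vert S\xi\Vert_M^2\lesssim\sqrt q\,\ell\tau\Vert S\Vert^2$. Therefore
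$$\tfrac\tau2\Vert a\Vert^2\le\E_0\Vert a\Vert_M^2\le2\E_0\Vert V\Vert_M^2+2\E_0\Vert S\xi\Vert_M^2\lesssim\sqrt q\,\ell\,h(0).$$
Together with $\tau\Vert S\Vert^2\le h(0)$, this proves (a).

(b) We show that $h(s)\asymp h(0)$. We have $V-V_s=S_sV$ with $S_s=sS(I+sS)^{-1}$, so $\Vert V-V_s\Vert_M^2\le\tr(S_sMS_s)\Vert V\Vert^2$. Apply \eqref{eq_holder} under $p_0$ with $Z=\tr(S_sMS_s)$ and $W=\Vert V\Vert^2p_s/p_0$. By Lemma \ref{lem_gauss} and hypercontractivity, $\Vert W\Vert_{L^\ell}\lesssim\ell\Vert u\Vert^2$. Hence
$$\E_s\Vert V-V_s\Vert_M^2\le C\ell r^2\tau\Vert S\Vert^2\le\tau\Vert S\Vert^2/10 .$$
Now let $Z=\Vert V\Vert_M^2$. By \eqref{eq_second}, $h(s)\asymp\E_sZ+\tau\Vert S\Vert^2$. By (a),
$$\Vert Z\Vert_{L^2(p_s)}\lesssim\bar\kappa\tau\Vert u\Vert^2\le e^{C\ell}h(0)\qquad\text{for all }s\in[0,1].$$
Apply \eqref{eq_holder} under $p_0$ with $W=p_s/p_0$, and under $p_s$ with $W=p_0/p_s$. This gives
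$$\E_sZ\lesssim h(0),\qquad\E_0Z\lesssim(\E_sZ)^{1-2/\ell}h(0)^{2/\ell}.$$
The first inequality shows $h(s)\lesssim h(0)$. If $\E_0Z\ge h(0)/2$, the second shows $\E_sZ\gtrsim h(0)$, because $\ell\ge4$. Otherwise $\tau\Vert S\Vert^2\ge h(0)/2$. In both cases $h(s)\gtrsim h(0)$.

(c) Here $\Vert V_s\Vert_M^2\lesssim\sigma^2(e^TMe)\ip e\xi^2$ and $e^TMe\le\bar\kappa\lambda$. So \eqref{eq_holder}, with $W=\ip e\xi^2p_s/p_0$, gives $h(s)\lesssim\ell\sigma^2(\lambda+\tau)$. As a function of $x$, the quantity $\lambda=\E_0[\psi\cdot(\ip e\xi^2-1)]$ is nonnegative and $2L$-smooth. Since $Bu=-\sigma\nabla_x\lambda$, \eqref{eq_self} gives $\Vert Bu\Vert^2\le4L\sigma^2\lambda$.
\end{proof}

The next lemma accounts for the response of $x$ to a change of the Gaussian. It needs no bound on $B$.

\begin{lemma}\label{lem_expand}
Let $x$ attain the minimum in $D(w,N)$, and let $\Vert u\Vert\le r$. Then
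$$D(w,N)+\ip gu-D(w,N_u)\asymp\Rem(x,u)+\Vert Bu\Vert^2/L .$$
\end{lemma}

\begin{proof}
Up to terms independent of $x$, the quantities $\ip gu$ and $\Rem(x,u)$ are integrals of $f(x,\cdot)$ against signed measures. By Lemma \ref{lem_gauss}, these have total variation $\lesssim\Vert u\Vert$ and $\lesssim\Vert u\Vert^2$. So the two quantities are $CL\Vert u\Vert$-smooth and $CL\Vert u\Vert^2$-smooth in $x$. Concavity in $y$ gives $\Rem(\cdot,u)\ge0$ on all of $\R^p$. Thus \eqref{eq_self} applies, and for every $d\in\R^p$,
$$\tfrac12\Rem(x,u)-CL\Vert u\Vert^2\Vert d\Vert^2\le\Rem(x+d,u)\le2\Rem(x,u)+CL\Vert u\Vert^2\Vert d\Vert^2 .$$
Also, $F(x+d,N)+\frac L2\Vert x+d-w\Vert^2-D(w,N)$ lies between $\frac L2\Vert d\Vert^2$ and $L\Vert d\Vert^2$. Since $r$ is small, the quantity
$$F(x+d,N_u)+\tfrac L2\Vert x+d-w\Vert^2-D(w,N)-\ip gu$$
lies between $\frac L4\Vert d\Vert^2+\ip{Bu}d-2\Rem(x,u)$ and $2L\Vert d\Vert^2+\ip{Bu}d-\frac12\Rem(x,u)$. Minimizing over $d$ proves the lemma.
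\end{proof}

\begin{lemma}\label{lem_solve}
If \textsc{Solve} starts with $\gap(\vartheta,N)=\gap_0$, it stops after $\mathcal O(\ell+\gap_0/t)$ iterations. Its output satisfies
\begin{gather*}
\gap(\vartheta,N)\le\delta,\qquad\frac{\tau}{2(\bar L+\rho)}I\preceq\Sigma\preceq\frac{2\tau}{\mu+\rho}I,\\
\Vert\hat G-\nabla_wD\Vert+\Vert\nabla_wD-\nabla_w\phi\Vert\le3\sqrt{L\delta}.
\end{gather*}
If $\gap_0$ and $\phi(w)-\min_w\phi$ are at most $e^{C\ell}\tau$, each iteration takes $\mathcal O(\ell)$ rounds. All of this remains true if $B^TB$ is replaced by any matrix between $\frac12B^TB$ and $2B^TB$.
\end{lemma}

\begin{proof}
In iteration $k$, the point $x$ is the exact minimizer for the center $w'$. Let $\gap_k=\gap(w',N)$, and call $D(w',N_u)-D(w',N)$ the gain. The gain is at most $\gap_k$.

Suppose $(x,N)$ is not balanced. Then $|\tau-\lambda|\ge(\tau+\lambda)/3$. By Lemmas \ref{lem_curv}(c) and \ref{lem_expand}, the gain is at least $(c_1/3-Cc_1^2)(\tau+\lambda)/\ell\gtrsim t$.

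Suppose it is balanced. By Lemma \ref{lem_curv}(a) and the choice of $t$, the condition $u^TQu\le t$ implies $\Vert u\Vert\le r$. Lemmas \ref{lem_curv}(b) and \ref{lem_expand} then give
\begin{equation}\label{eq_model}
\ip gu-Cu^TQu\le D(w',N_u)-D(w',N)\le\ip gu-cu^TQu\qquad\text{whenever }u^TQu\le t.
\end{equation}
So the step gains $\gtrsim\min\{\nu^2,t\}$. If $\nu<c\sqrt t$, the right side of \eqref{eq_model} is negative on the boundary $u^TQu=t$. Since $D(w',N_u)$ is concave in $u$, its maximum then lies inside this ellipsoid, and $\gap_k\le\nu^2/(4c)$.

Consequently, every nonfinal iteration has gain $\gtrsim\min\{\gap_k,t\}$ and $\gap_k\ge cc_2\delta$. The final iteration has $\gap_k\le\delta/4$.

By Lemma \ref{lem_phi}(a) and \eqref{eq_self}, the change of $w'$ after iteration $k$ changes $\sqrt\gap$ by at most $2\sqrt{c_3\delta}/k^2$. These perturbations are summable. So $\gap_k\lesssim\gap_0+\delta$ throughout, and the perturbations add $\mathcal O(\gap_0+\delta)$ to $\gap$ in total. Hence only $\mathcal O(1+\gap_0/t)$ iterations have $\gap_k>t$. Once $\gap_k\le t$, it contracts by a constant factor in every nonfinal iteration, because $c_3$ is small. This lasts $\mathcal O(1+\log(t/\delta))=\mathcal O(\ell)$ iterations.

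At the end, \eqref{eq_self} gives $\gap(w,N)\le\delta$ and $\Vert\nabla_wD-\nabla_w\phi\Vert\le\sqrt{2L\delta}$. Nonexpansiveness of the proximal map gives $\Vert\hat G-\nabla_wD\Vert\le L\Vert w-w'\Vert$. The bounds on $\Sigma=AA^T$ follow from balancedness and \eqref{eq_M}.

Line 2 of Algorithm \ref{alg_solve} is a $\frac12$-contraction, so it halves $L\Vert w'-w\Vert$ in each round. The initial value of this quantity is
$$\Vert\nabla_xF(w,N)\Vert\le2\Vert\nabla_wD(w,N)\Vert\lesssim\sqrt{L(\phi(w)-\min\nolimits_w\phi)}+\sqrt{L(\gap_0+\delta)} .$$
This gives the bound on rounds. Finally, $Q$ was used only up to constant factors.
\end{proof}

\begin{lemma}\label{lem_move}
Consider a move in $n$ stages from $\vartheta$ to $\vartheta'$, during which $\tau$ changes by a factor of at most two. Suppose it starts from an output $N$ of \textsc{Solve} at $\vartheta$ and ends with $N'$. Put
$$\Delta=\ip{\nabla_\vartheta D(\vartheta',N')-\nabla_\vartheta D(\vartheta,N)}{\vartheta'-\vartheta}.$$
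Then the initial suboptimalities of its $n$ calls sum to at most $Cn\delta+\Delta/n$. Hence the move takes at most $C(n\ell+\Delta/(nt))$ iterations.
\end{lemma}

\begin{proof}
Let $\vartheta_k$ and $N_k$ be the parameters and output of stage $k$. Put $\gamma_k=\nabla_\vartheta D(\vartheta_k,N_k)$ and $d=(\vartheta'-\vartheta)/n$. Convexity of $D$ in $\vartheta$ gives
\begin{align*}
\phi(\vartheta_{k+1})&\le D(\vartheta_{k+1},N_{k+1})+C\delta\le\phi(\vartheta_k)+\ip{\gamma_{k+1}}d+C\delta,\\
D(\vartheta_{k+1},N_k)&\ge D(\vartheta_k,N_k)+\ip{\gamma_k}d\ge\phi(\vartheta_k)+\ip{\gamma_k}d-C\delta .
\end{align*}
Thus $\gap(\vartheta_{k+1},N_k)\le\ip{\gamma_{k+1}-\gamma_k}d+2C\delta$. The sum telescopes, and Lemma \ref{lem_solve} applies.
\end{proof}

\subsection{Proof of Theorem \ref{thm_main}}

Note that $\Gamma/t\asymp q^{3/2}\ell^4$. We first count the iterations of \textsc{Solve}.

\paragraph{Initialization}
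For every $\rho\ge0$ we have $\phi^\circ(0)\le\max_yf(0,y)$. Both $D^\circ(0,0)$ and $\min\phi^\circ$ are at least $\min_xf(x,0)$. By Assumption \ref{as_sc}, these two bounds differ by at most $\Vert\nabla f(0)\Vert^2/(2\mu)=\tau/2$. Therefore
\begin{equation}\label{eq_init}
\phi^\circ(0)-\min\phi^\circ\le\tfrac\tau2,\qquad\tfrac{\mu+\rho}2\Vert y^\circ(0)\Vert^2\le\phi^\circ(0)-D^\circ(0,0)\le\tfrac\tau2 .
\end{equation}
The initial $\rho$ is at least $q\bar L$, so $\Omega\le\tau/2$. By Lemma \ref{lem_phi}(b), the first call has $\gap_0\le\tau$, and it takes $\mathcal O(\sqrt q\,\ell^3)$ iterations.

By \eqref{eq_init} and Lemmas \ref{lem_phi}(b) and \ref{lem_solve}, every Gaussian returned during initialization has $\E_N\Vert y\Vert^2\lesssim\Gamma/(\mu+\rho)$. Since $\partial_\rho D=-\frac12\E_N\Vert y\Vert^2$, each of the $\mathcal O(\ell)$ moves of $\rho$ has $\Delta\lesssim\Gamma$. By Lemma \ref{lem_move}, each takes $\mathcal O(n_1\ell^4)$ iterations.

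\paragraph{Progress in one phase}
Now $\rho=0$, so $\phi^\circ$ is minimized at $x^*$. We claim that every phase starts with
\begin{equation}\label{eq_inv}
\phi^\circ(w)-\min\phi^\circ\le\Gamma .
\end{equation}
For the first phase this follows from \eqref{eq_init}. Assume it for the current phase. Let $w^*$ minimize $\phi$ at the current $\tau$, and put $\phi^*=\phi(w^*)$ and $G_j=\nabla\phi(w_j)$. Smoothness, convexity and the identity $\mu=L\beta^2$ give
\begin{align*}
\phi(x_{j+1})&\le\phi(w_j)-\tfrac1{2L}\ip{G_j}{\hat G_j}+\tfrac1{8L}\Vert\hat G_j\Vert^2,\\
\phi(w_j)-\phi^*&\le(1-\beta)(\phi(x_j)-\phi^*)+\beta\ip{G_j}{v_j-w^*},\\
\mu\Vert v_{j+1}-w^*\Vert^2&=\mu\Vert v_j-w^*\Vert^2-\beta\ip{\hat G_j}{v_j-w^*}+\tfrac1{4L}\Vert\hat G_j\Vert^2 .
\end{align*}
Let $U_j=\phi(x_j)-\phi^*+\mu\Vert v_j-w^*\Vert^2$. Adding the three relations gives
\begin{equation}\label{eq_energy}
U_{j+1}\le U_j-\beta(\phi(x_j)-\phi^*)-\tfrac1{8L}\Vert\hat G_j\Vert^2+\beta\ip{G_j-\hat G_j}{v_{j+1}-w^*}.
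\end{equation}
By Lemma \ref{lem_solve}, the last term is at most $3\sqrt{\delta U_{j+1}}\le\sqrt{\Gamma U_{j+1}}/T$. By Lemma \ref{lem_phi} and \eqref{eq_inv}, $U_0\le5\cdot\frac54\Gamma\le7\Gamma$. So $U=\max_jU_j$ satisfies $U\le7\Gamma+\sqrt{\Gamma U}$, which gives $U\le11\Gamma$. Summing \eqref{eq_energy}, we obtain
\begin{equation}\label{eq_sum}
\beta\sum_{j<T}(\phi(x_j)-\phi^*)+\frac1{8L}\sum_{j<T}\Vert\hat G_j\Vert^2\le11\Gamma .
\end{equation}
Since $\beta T\ge44$, the average of the $x_j$ is $\Gamma/4$-optimal for $\phi$. By Lemma \ref{lem_phi}(b), it is $\Gamma/2$-optimal for $\phi^\circ$. This is \eqref{eq_inv} for the next phase.

\paragraph{Cost of one phase}
Every center $w$ visited in the phase is a convex combination of the $v_j$. So it lies within $C\sqrt{\Gamma/\mu}$ of $w^*$.

Let $\gamma_j=\nabla_wD(w_j,N_j)$, where $N_j$ is the Gaussian returned at $w_j$. By \eqref{eq_sum} and Lemma \ref{lem_solve}, $\sum_j\Vert\gamma_j\Vert^2\lesssim L\Gamma$. For $0\le j\le T-2$, the updates give
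\begin{gather*}
d_j:=w_{j+1}-w_j=\beta(v_j-w_j)-\tfrac{2-\beta}{2L}\hat G_j,\\
\beta(v_{j+1}-w_{j+1})-\beta(v_j-w_j)=-\tfrac1{2L}\hat G_j-\beta d_j .
\end{gather*}
Hence $\Vert d_j\Vert^2\lesssim\Gamma/L$, and for $j\ge1$,
$$\Vert d_j-d_{j-1}\Vert\lesssim\beta\Vert d_{j-1}\Vert+(\Vert\hat G_j\Vert+\Vert\hat G_{j-1}\Vert)/L .$$
Set $d_{-1}=d_{T-1}=0$. By \eqref{eq_sum} and $T\beta^2\lesssim1$, we get $\sum_{j<T}\Vert d_j-d_{j-1}\Vert^2\lesssim\Gamma/L$. Summation by parts and the Cauchy--Schwarz inequality now give
$$\sum_{j=0}^{T-2}\ip{\gamma_{j+1}-\gamma_j}{d_j}=\sum_{j=0}^{T-1}\ip{\gamma_j}{d_{j-1}-d_j}\lesssim\Gamma .$$
The left side is the sum of the quantities $\Delta$ over the moves of the inner loop. By Lemma \ref{lem_move}, these moves take $\mathcal O(Tn_0\ell+\Gamma/(n_0t))$ iterations in total.

In the last move of the phase, $w$ changes by $\mathcal O(\sqrt{\Gamma/\mu})$. At both ends $\Vert\nabla_wD\Vert\lesssim\sqrt{L\Gamma}$; at the far end this follows from \eqref{eq_inv}, \eqref{eq_self} and Lemmas \ref{lem_phi} and \ref{lem_solve}. The derivative $\partial_\tau D=\frac12\log\det\Sigma$ changes by $\mathcal O(q\ell)$, by Lemma \ref{lem_solve}. So this move has $\Delta\lesssim\sqrt\kappa\,\Gamma$.

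Altogether, the number of iterations in a phase is of order at most
$$Tn_0\ell+\frac{q^{3/2}\ell^4}{n_0}+n_1\ell+\frac{\sqrt\kappa\,q^{3/2}\ell^4}{n_1}\lesssim\big(\sqrt\kappa+\kappa^{1/4}q^{3/4}\big)\ell^4 .$$

\paragraph{Rounds and accuracy}
Initial suboptimalities are nonnegative, so the bounds on their sums show that each is at most $e^{C\ell}\tau$. Also $\Vert w^*-x^*\Vert\lesssim\sqrt{\Gamma/\mu}$ by Lemma \ref{lem_phi}. Together with \eqref{eq_init}, this shows that every call has $\phi(w)-\min_w\phi\lesssim\kappa\Gamma$. Thus each iteration takes $\mathcal O(\ell)$ rounds, and the total is
$$\mathcal O\big((\sqrt\kappa+\kappa^{1/4}q^{3/4})\,\ell^5(\ell+J)\big).$$

At the end, \eqref{eq_inv} and Lemma \ref{lem_phi} give $\Vert w-x^*\Vert^2+\Vert\bar y-y^\circ(w)\Vert^2\lesssim\Gamma/\mu$. Let $(x^\circ,y^\circ(w))$ be the saddle point of $f+\frac L2\Vert x-w\Vert^2$. Strong monotonicity of $(\nabla_xf,-\nabla_yf)$ gives
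$$\mu\Vert y^\circ(w)-y^*\Vert^2\le L\ip{w-x^\circ}{x^\circ-x^*}\le\tfrac L4\Vert w-x^*\Vert^2 .$$
Hence $\Vert\hat z-z^*\Vert^2\lesssim\kappa\Gamma/\mu$. Initially $\Gamma\le2q\ell\bar\kappa^2\mu\Vert z^*\Vert^2$, and $\Gamma$ halves in each phase. So $J=\mathcal O(\ell+\log(1/\epsilon))$ suffices, which gives the stated bound on $R$.

\paragraph{Messages}
The variable $u$ has dimension $\mathcal O(q^2)$. The server sends $(x,\bar y,A)$, and each agent returns its share of $\nabla_xF$ or of $(g,H,B)$. This gives the deterministic message size.

Let $\Pi$ have $k=\lceil C(q^2+\log(R/\zeta))\rceil$ rows with independent $\mathcal N(0,1/k)$ entries. By the Gaussian subspace embedding theorem \cite{Woodruff}, any fixed $B$ with $\mathcal O(q^2)$ columns satisfies $\frac12B^TB\preceq(\Pi B)^T\Pi B\preceq2B^TB$ with probability at least $1-\zeta/R$. Each $\Pi$ is independent of the past. A union bound over the first $R$ rounds and the last sentence of Lemma \ref{lem_solve} finish the proof. \qed

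\subsection{Proof of Corollary \ref{cor_con}}

Let $\sigma=G^2/(\mu\epsilon)$. The function $f-\frac\sigma2\mathrm{dist}(y,\mathcal Y)^2$ satisfies Assumptions \ref{as_sc} and \ref{as_smooth} with the same $\mu$ and $L$, and with $\bar L+\sigma$ in place of $\bar L$. The server handles the penalty itself.

Let $z_\sigma$ be its saddle point, and put $d=y_\sigma-\mathrm{Proj}_{\mathcal Y}(y_\sigma)$. The vector $n=\nabla_yf(z^*)$ is normal to $\mathcal Y$ at $y^*$. Strong monotonicity gives
$$\mu\Vert z_\sigma-z^*\Vert^2\le\ip{n-\sigma d}{y_\sigma-y^*}\le G\Vert d\Vert-\sigma\Vert d\Vert^2\le\frac{G^2}{4\sigma}=\frac{\mu\epsilon}4 .$$
Use Theorem \ref{thm_main} to find a point within squared distance $\epsilon/4$ of $z_\sigma$, and project its $y$-part onto $\mathcal Y$. \qed

\begin{thebibliography}{99}
\bibitem{Xu} Y. Xu. First-order methods for problems with $O(1)$ functional constraints can have almost the same convergence rate as for unconstrained problems. \emph{arXiv:2010.02282}, 2020.
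\end{thebibliography}

\end{document}
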